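# Manifold Learning with the Optimal Hausdorff Constant and Its Cost in Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $d$-dimensional $C^2$ manifold $\mathcal M\subset\mathbb R^n$, of reach at least $\tau$ and volume at most $V$, from $N$ noiseless samples. Mohammed and Narayanan (2017) estimate $\mathcal M$ by the ridge of an approximate squared-distance function (asdf), with a reach bound that vanishes as $N$ grows. We construct an asdf whose ridge is a smooth manifold of reach at least $\tau/(40d)$, at Hausdorff distance at most
$$\frac{1+o(1)}{4\tau}\Big(\frac{V\log N}{\omega_dN}\Big)^{2/d}$$
from $\mathcal M$. Here $\omega_d$ is the volume of the unit $d$-ball. No estimator can lower the constant $1/4$. For hypersurfaces, we attain this constant together with reach $\tau-o(1)$. In codimension two or more, we prove that attaining it forces the reach to drop by a power of $d$.

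## 1 Introduction

A manifold fitted to data can be judged by two numbers. Its Hausdorff distance to the true manifold measures its accuracy. Its reach measures how far from it a new point may lie and still have a unique projection. This paper asks how good the two numbers can be at the same time.

Mohammed and Narayanan (2017, Theorems 16 and 24) give two estimators for noiseless uniform samples. Each is the ridge of an asdf with a bandwidth $t$. Kernel density estimation gives error $O(t^{5/4})$. Local principal components analysis (PCA) gives error $O(t^2)$ with $t\asymp N^{-1/(d+\varepsilon)}$. In both cases the reach is only shown to exceed $ct$. The constants depend on $n$, and the ridge is taken inside a tube around the unknown manifold.

We work in the same model. Put
$$r=\Big(\frac{V\log N}{\omega_dN}\Big)^{1/d}.$$
The table summarizes our results. The first three rows hold with probability tending to one, uniformly over the model and over $n$. The last two apply to every estimator, under a nondegeneracy condition on $(V,\tau)$ given in Section 2.2.

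| Codimension | Hausdorff error at most | Reach at least | Conclusion |
|---|---|---|---|
| any | $(1+o(1))r^2/(4\tau)$ | $\tau/(40d)$ | attained (Theorem 10) |
| one | $(1+o(1))r^2/(4\tau)$ | $\tau-o(1)$ | attained (Theorem 12) |
| any | $(1+o(1))r^2/(2\tau)$ | $\tau-o(1)$ | attained (Theorem 12) |
| any | $(1-\gamma)r^2/(4\tau)$, $\gamma>0$ | no requirement | impossible (Theorem 14) |
| at least two, $d\ge2$ | $(1+\gamma)r^2/(4\tau)$, $\frac{\log d}{d}\le\gamma\le\gamma_0$ | $C_0\gamma^{1/4}\tau$ | impossible (Theorem 16) |

The constants $\gamma_0$ and $C_0$ are absolute. The first estimator uses only the sample and $d$. The next two also use $\tau$.

### 1.1 Related work

The minimax rate in the noiseless model is $(\log N/N)^{2/d}$. The upper bound is due to Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012), whose estimator searches over the whole class of manifolds. The lower bound is due to Kim and Zhou (2015). Aamari and Levrard (2018) attain the rate with a simplicial complex. The closest result to ours is that of Divol (2021), who uses local convex hulls to obtain risk $c_0r^2/\tau$ for an absolute constant $c_0$. These papers do not identify the minimax constant, and the last two give no reach bound for their output.

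The asdf method comes from Fefferman, Mitter and Narayanan (2016). Later reach bounds mostly concern Gaussian noise, which we do not treat. Fefferman, Ivanov, Lassas and Narayanan (2019) obtain reach $c\tau/d^6$. Li and Yao (2026) state a bound close to $\tau$ for $C^3$ manifolds, with an output defined through a tube around $\mathcal M$. Qiao and Yao (2026) prove rate optimality of a thresholded log-density ridge at a critical noise level, without a quantitative reach bound. We know of no earlier result showing that optimal accuracy and large reach can conflict.

Several ingredients are borrowed:

- Halving the gradient term of a Taylor polynomial is a device of Xuli (2003) and Guessab, Nouisser and Schmeisser (2006).
- The variational description of Delaunay weights is from Rajan (1994).
- The scale $r$ is that of maximal spacings (Janson, 1987). Exact constants were linked to optimal recovery by Donoho (1994).
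- Locating a ridge by a contraction on each normal fiber also appears in Qiao and Yao (2026).
- Section 4 is a local form of Ilmanen's insertion lemma. It uses convex envelopes as in Zhang (2008) and Fathi and Zavidovique (2010).
- Section 5 hides many bumps in one manifold, as Kim and Zhou (2015) do.

The main new steps are Lemma 7, which shows that smoothing across a gap in the sample costs nothing in the worst case, and Lemma 15, which gives the obstruction in codimension two.

### 1.2 Outline

Section 2 collects background and states the model. Section 3 defines the asdf and analyzes its ridge. Section 4 modifies it to keep the full reach. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 Technical background and assumptions

### 2.1 Manifolds

Let $1\le d<n$. The class $\mathcal G=\mathcal G(d,V,\tau)$ consists of the compact $d$-dimensional $C^2$ submanifolds without boundary of the unit ball of $\mathbb R^n$ that have volume at most $V$ and reach at least $\tau$. For $p\in\mathcal M$, let $P_p$ and $Q_p$ be the orthogonal projections onto the tangent and normal spaces, and let $\mathrm{II}_p$ be the second fundamental form. We write $H$ for Hausdorff distance, $B(x,t)$ for a closed ball, and $B(t)=B(0,t)$. Multilinear maps carry the operator norm.

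**Theorem 1 (Federer, 1959, Theorems 4.18 and 4.8).** *For a compact submanifold,*
$$\operatorname{reach}(\mathcal M)^{-1}=\sup_{p\ne q}\frac{2|Q_p(q-p)|}{|q-p|^2}.$$
*If a closed set $A$ has reach at least $\tau'$, $\operatorname{dist}(x,A)<\tau'$, and $z$ is the point of $A$ nearest to $x$, then $\langle x-z,p-z\rangle\le|x-z|\,|p-z|^2/(2\tau')$ for all $p\in A$.*

We also use the following standard facts about $\mathcal M\in\mathcal G$ (see Niyogi, Smale and Weinberger, 2008, and Divol, 2021, Section 2).

- We have $\|\mathrm{II}\|\le1/\tau$.
- For $t\le\tau/4$ and $p\in\mathcal M$, the set $\mathcal M\cap B(p,t)$ has volume comparable to $t^d$, with constants depending on $d$. It is a $C^2$ graph of slope $O(t/\tau)$ over a subset of $T_p\mathcal M$ containing $B(t/2)$. Its points are at intrinsic distance at most $2t$ from $p$.
- The nearest-point map $\pi$ is $C^1$ near $\mathcal M$, and $D\pi(p+\nu)=P_p+O(|\nu|/\tau)$ for small normal vectors $\nu$.

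All packing bounds below follow from the volume estimate.

**Lemma 2.** *Let $\ell$ be small in terms of $\tau$. Let $a\in\mathcal M$, and let $T$ be a $d$-dimensional subspace whose projection $P_T$ satisfies $\|P_T-P_a\|\le\ell$. In the cylinder*
$$\{a+x+y:\ x\in T,\ y\in T^\perp,\ |x|,|y|\le20\ell\},$$
*$\mathcal M$ is the graph of a $C^2$ map $f$ on $B(20\ell)$, with $\|Df\|\le C\ell$ and $\|D^2f\|\le\kappa:=(1+C\ell)/\tau$.*

*Proof.* Write $\mathcal M$ near $a$ as the graph of $f_0$ over $T_a\mathcal M$. On $B(100\ell)$, the derivative of $x\mapsto P_T(x+f_0(x))$ is within $O(\ell)$ of a fixed isometry. Inverting this map gives $f$ and the slope bound. The last bound follows from
$$\mathrm{II}_p(e+Df\,e,\ e+Df\,e)=Q_pD^2f[e,e],\tag{1}$$
because $|Q_py|\ge(1-C\ell)|y|$ for $y\in T^\perp$. ∎

We call such a pair $(a,T)$ a *chart*. The next lemma reduces reach bounds to curvature bounds.

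**Lemma 3.** *Let $\mathcal M$ lie in the unit ball and have reach at least $\tau$. Let $\Psi$ be a $C^1$ diffeomorphism from $\mathcal M$ onto a smooth submanifold $\mathcal M'$ with $\|\mathrm{II}_{\mathcal M'}\|\le\Lambda$. Suppose $|\Psi(p)-p|\le\alpha$ and $|D\Psi(p)e-e|\le\alpha$ for all $p$ and all unit tangent vectors $e$. Then, as $\alpha\to0$,*
$$\operatorname{reach}(\mathcal M')^{-1}\le\max(1/\tau,\Lambda)+O_{\tau,\Lambda}(\alpha^{1/3}).$$

*Proof.* We bound the quotient of Theorem 1 at $\Psi(p),\Psi(q)$.

Suppose $|p-q|\ge\alpha^{1/3}$. The chord has length at least $|p-q|-2\alpha$, and its normal component is at most $|p-q|^2/(2\tau)+4\alpha$. So the quotient is at most $1/\tau+O(\alpha^{1/3})$.

Otherwise a geodesic of $\mathcal M'$ of length $t\le4\alpha^{1/3}$ joins the two points. The chord differs from a tangent vector of length $t$ by at most $\Lambda t^2/2$. So the quotient is at most $\Lambda(1-\Lambda t/2)^{-2}$. ∎

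### 2.2 Model

We observe $N$ independent points of $\mathcal M\in\mathcal G$. The upper bounds hold for every sampling density that is at least $1/V$, and so for uniform sampling. The lower bounds use only uniform sampling.

The lower bounds need $V$ to be a real constraint, since for large $V$ the unit ball may contain no admissible manifold of that size. Call $(V,\tau)$ *nondegenerate* if some member of $\mathcal G$ has volume $V$ and reach greater than $\tau$. Unions of concentric spheres show that this holds for every $V$ once $\tau$ is small enough.

Throughout, $N$ is large. In Sections 3 and 4, constants and the symbols $O$ and $o$ depend only on $d,V,\tau$ and the order of differentiation, unless we say otherwise.

### 2.3 Approximate squared-distance functions

Let $F$ be smooth near $\mathcal M$. For $p\in\mathcal M$ put $\widehat F(u)=\sigma^{-2}F(p+\sigma u)$. Following Fefferman, Mitter and Narayanan (2016), we call $F$ an asdf at scale $\sigma$ if, uniformly in $p$ and on the unit ball, the derivatives of $\widehat F$ are bounded and
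$$\widehat F(u)+\varrho^2\asymp|Q_pu|^2+\varrho^2$$
for some small $\varrho$.

Let $\Pi_{\rm hi}(z)$ be the projection onto the span of the top $n-d$ eigenvectors of $D^2F(z)$. The *ridge* of $F$ is the set where $\Pi_{\rm hi}\nabla F=0$. The general theorem on asdfs gives the ridge a reach of order $\sigma$ only, so we analyze it directly.

## 3 Local PCA with Delaunay weights

Across a gap in the sample, chords and tangent planes miss a quadratic graph by equal and opposite amounts. Our asdf measures the distance to their average.

### 3.1 Definition of the asdf

Set
$$r_0=\Big(\frac{\log N}N\Big)^{1/d},\quad\lambda=\log\log N,\quad\delta=r_0\lambda^{-d-4},\quad h=\lambda\delta,\quad\sigma=r_0/\lambda,\quad\ell=\lambda r_0.$$
Then $\delta\ll h\ll\sigma\ll r\ll\ell$ and $\ell^2\ll r$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $(-3,3)$. Fix a smooth radial probability density $K$, supported in the unit ball of $\mathbb R^d$, with
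$$\|\partial_1^2K\|_{L^1}\le2d+9,\qquad\|\partial_1K\|_{L^1}^2\le2d+9.\tag{2}$$
To obtain one, start from the density $K_0=c(1-|x|^2)_+^2$. On the ball, $\partial_1^2K_0=8cx_1^2-4c(1-|x|^2)$, and each of the two terms integrates to $d+4$. Also $\|\partial_1K_0\|_{L^1}^2\le\int(\partial_1K_0)^2/K_0=2d+8$. Now mollify and rescale slightly. Write $K_s=s^{-d}K(\cdot/s)$.

**Step 1: tangent planes.** Let $Y$ be a maximal $\delta$-separated subset of the sample. For $a\in Y$ put
$$\Sigma_a=\sum_{z\in Y\cap B(a,h)}(z-a)(z-a)^\top.$$
Call $a$ *good* if the $d$-th largest eigenvalue of $\Sigma_a$ is at least $\delta^2$. Let $\widehat T_a$ be the span of the top $d$ eigenvectors, and $\widehat P_a$ its projection. Choose a maximal $\ell$-separated set $\{a_j\}$ of good points.

**Step 2: local graphs.** Fix $j$, and use the cylinder of Lemma 2 with center $a_j$ and plane $\widehat T_{a_j}$. Write the good points in it as $a_j+x_i+y_i$. Let $A_i$ be the linear map whose graph is the plane estimated at the $i$-th point. Put
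$$X=\{x_i\},\qquad\rho=\max\Big\{\sigma,\ \sup_{|u|\le9\ell}\operatorname{dist}(u,X)\Big\},\qquad s=\rho/3.$$
For $|u|\le8\ell$, let $w(u)$ be the solution of least norm of the linear program
$$v(u)=\min\Big\{\sum_iw_i|x_i-u|^2:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_ix_i=u\Big\}.$$
In general position these are the barycentric coordinates of $u$ in the Delaunay triangulation of $X$. Put $\bar w_i=K_s*w_i$ and
$$g_j(x)=\sum_i\bar w_i(x)\Big[y_i+\tfrac12A_i(x-x_i)\Big],\qquad|x|\le6\ell.\tag{3}$$

**Step 3: gluing.** Let $U$ be the union of the open balls of radius $2\ell$ about the $a_j$. On $U$ define
$$\theta_j(z)=\frac{\chi(|z-a_j|/\ell)}{\sum_k\chi(|z-a_k|/\ell)},\qquad\phi_j(a_j+x+y)=y-g_j(x),\qquad F=\frac12\sum_j\theta_j|\phi_j|^2.$$
The output is the closure of
$$\mathcal M_{\rm put}=\{z\in U:\ F(z)<r_0^3,\ \Pi_{\rm hi}(z)\nabla F(z)=0\}.$$
If a step is undefined or this set is empty, we return the sample. The loss is therefore always $O(1)$.

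### 3.2 Bounding the gaps in the sample

We need to control the total volume of nearby gaps, whatever their shape. Fix a deterministic maximal $\delta$-separated subset of $\mathcal M$. Partition $\mathcal M$ into cells according to the nearest net point, so that each cell has diameter at most $2\delta$. Let $\mathcal E_A$ be the event that, for every net point $p$, the unsampled cells contained in $B(p,30\ell)$ have total volume at most $A\omega_dr^d$. Put $\mathcal E=\mathcal E_{1+1/\lambda}$.

**Lemma 4.** *We have $\mathbb P(\mathcal E^c)=o(1)$ and $\mathbb P(\mathcal E_4^c)=o(r^2)$.*

*Proof.* There are at most $C\delta^{-d}\le N$ net points. Each ball contains at most $C(\ell/\delta)^d\le\lambda^C$ cells. A fixed union of cells of volume greater than $A\omega_dr^d$ has mass at least $A\log N/N$, so it is unsampled with probability at most $N^{-A}$. Hence $\mathbb P(\mathcal E_A^c)\le N^{1-A}2^{\lambda^C}$. Both claims follow, because $\lambda^{C+1}=o(\log N)$ and $r^2\ge N^{-2}$. ∎

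From now on we work on $\mathcal E$, and the arguments are deterministic.

**Lemma 5.** *Every good point satisfies $\|\widehat P_a-P_a\|\le C\sigma/\lambda$. Moreover, there is $R=(1+o(1))r$ with the following property. In any chart, let $X$ be the projection of the good points in the cylinder, and let*
$$\Omega=\{x\in B(10\ell):\operatorname{dist}(x,X)>h\}.$$
*Then $|\Omega|\le\omega_dR^d$, and $\operatorname{dist}(x,X)\le R$ on $B(9\ell)$.*

*Proof.* The sum defining $\Sigma_a$ has at most $C\lambda^d$ terms. For a unit normal $\nu$ at a good point, Theorem 1 gives
$$\delta^2|\widehat P_a\nu|^2\le\nu^\top\Sigma_a\nu\le C\lambda^dh^4.$$
The two planes have equal dimension, so $\|\widehat P_a-P_a\|=\|\widehat P_aQ_a\|\le C\lambda^{d/2+2}\delta\le C\sigma/\lambda$.

Now fix a chart with plane $T$. Let $Y'$ be the projection of the points of $Y$ in the cylinder, and put $Z=\{x\in B(11\ell):\operatorname{dist}(x,Y')>3\delta\}$. Every point of the graph above $Z$ lies in an unsampled cell. Hence $|Z|\le(1+1/\lambda)\omega_dr^d$.

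Let $x\in\Omega$. The points of $Y$ above $B(x,h/3)$ are not good, and they are within $h$ of one another. If $a'$ is one of them, the min-max principle gives a unit vector $e\in T$ with $e^\top\Sigma_{a'}e<\delta^2$. So $Y'\cap B(x,h/3)$ is empty or lies in a slab of width $2\delta$. Consequently $B(x,h/4)\setminus Z$ lies in a slab of width $8\delta$, and
$$|Z\cap B(x,h/4)|\ge(1-C/\lambda)\,|B(h/4)|.$$
Integrating over $x\in\Omega$ gives $(1-C/\lambda)|\Omega|\le|Z|$, which is the volume bound. The set $\Omega$ contains no ball of larger volume, so the distance bound follows after increasing $R$ by $h$. ∎

Thus each $(a_j,\widehat T_{a_j})$ is a chart. We denote its graph map by $f_j$. In this chart,
$$\sigma\le\rho\le R,\qquad\|A_i-Df_j(x_i)\|\le C\sigma/\lambda.\tag{4}$$
Applying Lemma 5 to the tangent chart at an arbitrary point shows that the good points are $2r$-dense in $\mathcal M$.

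### 3.3 Bounding the local error

We fix $j$ and drop it from the notation.

**Lemma 6.** *For $|u|\le8\ell$ the linear program is feasible, $|x_i-u|\le2\rho$ whenever $w_i(u)>0$, and*
$$v(u)\le\rho^2-(\rho-\operatorname{dist}(u,X))^2.$$

*Proof.* A closed ball that contains $u$ and whose interior misses $X$ has radius at most $\rho$. Otherwise we could shrink it towards $u$ until its radius lay in $(\rho,2\rho)$, and its center would contradict the definition of $\rho$. In particular, $u$ lies in the convex hull of $X$.

By linear programming duality, there is an affine function $l$ with $l(x_i)\le|x_i|^2$ for all $i$, with equality when $w_i(u)>0$. Write $|x|^2-l(x)=|x-\xi|^2-t^2$. The interior of $B(\xi,t)$ misses $X$, and the points of positive weight lie on its boundary. So this ball contains $u$, which gives $t\le\rho$ and the support bound.

Finally, $q=t-|u-\xi|$ satisfies $0\le q\le\operatorname{dist}(u,X)\le\rho$, and
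$$v(u)=t^2-|u-\xi|^2=2tq-q^2\le\rho^2-(\rho-q)^2.\qquad∎$$

Lemma 6 bounds the second moment of the smoothed weights by $\rho^2+s^2$, which would spoil the constant. The volume bound on $\Omega$ removes the extra term.

**Lemma 7.** *For $|x|\le6\ell$ we have $\sum_i\bar w_i(x)|x_i-x|^2\le(1+o(1))r^2$.*

*Proof.* Move the origin to $x$. The sum equals $\int K_sG$, where
$$G(u)=\sum_iw_i(u)|x_i|^2=v(u)+|u|^2.$$
The function $G$ is convex, since it is the value of a linear program with fixed costs and right-hand side $u$.

Suppose first that $\operatorname{dist}(0,X)\le s+h$. For $|u|\le s$ we have $\operatorname{dist}(u,X)\le2s+h$. Since $\rho=3s$, Lemma 6 gives
$$G(u)\le\rho^2-(s-h)^2+s^2\le R^2+o(r^2).$$

Otherwise $B(s)\subset\Omega$. For a unit vector $e$, put
$$a(e)=\min\{\ell,\ \inf\{t>0:te\notin\Omega\}\}\ge s.$$
Let $\mathbb E$ denote the average over $e$. Polar coordinates give $\mathbb E\,a(e)^d\le R^d$. If $a(e)<\ell$, then $v(a(e)e)\le2\rho h$ by Lemma 6. The other directions have proportion at most $(R/\ell)^d=o(1)$, and for them $v(a(e)e)\le\rho^2$. Hence $\mathbb E\,v(a(e)e)=o(r^2)$.

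Write $a=a(e)$ and $a'=a(-e)$. On the segment from $-a'e$ to $ae$, the function $G$ lies below its chord. For $0\le t\le s$ this gives
$$\frac{G(te)+G(-te)}2\le\frac{a'G(ae)+aG(-a'e)}{a+a'}\le aa'+v(ae)+v(-a'e).$$
If $d\ge2$, then $\mathbb E\,aa'\le\mathbb E\,a^2\le(\mathbb E\,a^d)^{2/d}\le R^2$. If $d=1$, then $aa'\le((a+a')/2)^2\le R^2$. Since $K$ is radial, $\int K_sG\le R^2+o(r^2)$. ∎

**Lemma 8.** *On $B(6\ell)$,*
$$|g-f|\le\frac{1+o(1)}{4\tau}r^2,\qquad\|D^2g\|\le\frac{38d}\tau+o(1),\qquad\|D^kg\|\le C_k\sigma^{2-k}\quad(k\ge3).$$
*If $\mathcal M$ is fixed as $N\to\infty$, then $|g-f|=o(r^2)$ and $\|D^2g-D^2f\|=o(1)$ uniformly over the charts, at rates depending on $\mathcal M$.*

*Proof.* Let $Sf$ be the expression (3) with $Df(x_i)$ in place of $A_i$. By (4) and the support bound in Lemma 6,
$$\|D^k(g-Sf)\|\le C_k(\sigma/\lambda)\rho^{1-k}=o(\rho^{2-k})\qquad(k\ge0).$$
So it suffices to study $Sf$. Integration by parts gives
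$$f(x_i)+\tfrac12\big(Df(x_i)+Df(x)\big)(x-x_i)-f(x)=\int_0^1(t-\tfrac12)\,D^2f\big(x_i+t(x-x_i)\big)[x-x_i,x-x_i]\,dt.\tag{5}$$
The right side has norm at most $\kappa|x-x_i|^2/4$, and it vanishes if $f$ is quadratic. The symmetry of $K$ gives $\sum_i\bar w_i(x)(x-x_i)=0$. Averaging (5) with the weights $\bar w_i(x)$ therefore shows that $S$ reproduces polynomials of degree at most two, and that
$$|Sf(x)-f(x)|\le\frac\kappa4\sum_i\bar w_i(x)|x_i-x|^2.$$
Lemma 7 now gives the first bound.

To estimate derivatives at $x$, subtract an affine map so that $f(x)=0$ and $Df(x)=0$. By (5), the $i$-th bracket in $Sf$ has norm at most $\kappa|x_i-x|^2/4$ at $x$. The bracket is affine, and its derivative has norm at most $\kappa|x_i-x|/2$. For $|u-x|\le s$ we have $\sum_iw_i(u)|x_i-x|^2\le\rho^2+s^2=10s^2$. For a unit vector $e$ and $k\ge2$, the Leibniz rule gives
$$|\partial_e^kSf(x)|\le\kappa s^{2-k}\Big(\tfrac52\|\partial_1^kK\|_{L^1}+\tfrac{k\sqrt{10}}2\|\partial_1^{k-1}K\|_{L^1}\Big).$$
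For $k=2$, the parenthesis is at most $\frac52(2d+9)+\sqrt{10(2d+9)}\le38d$ by (2). The norm of a symmetric multilinear map between Euclidean spaces is attained on the diagonal, so the derivative bounds follow.

If $\mathcal M$ is fixed, its second fundamental form is uniformly continuous. By (1), $D^2f$ then oscillates by $o(1)$ over a chart. Subtract a quadratic Taylor polynomial of $f$ and repeat the estimates with $o(1)$ in place of $\kappa$. ∎

### 3.4 $F$ is an asdf

Gluing changes neither the leading error nor the leading curvature bound. We prove this for general local graphs, so that it can be used again in Section 4.

**Lemma 9.** *Suppose Step 3 is applied to smooth maps $g_j$ that satisfy, on $B(4\ell)$,*
$$|g_j-f_j|\le\varepsilon=O(r^2),\qquad\|D^2g_j\|\le\Lambda=O(1),\qquad\|D^kg_j\|\le C_k\sigma^{2-k}\quad(k\ge3).$$
*Then $F$ is an asdf at scale $\sigma$. The set $\mathcal M_{\rm put}$ is a compact smooth submanifold, $\pi:\mathcal M_{\rm put}\to\mathcal M$ is a $C^1$ diffeomorphism, and*
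$$H(\mathcal M,\mathcal M_{\rm put})\le\varepsilon+o(r^2),\qquad\operatorname{reach}(\mathcal M_{\rm put})^{-1}\le\max(1/\tau,\Lambda)+o(1).$$

*Proof. Localization.* Let $W$ be the closed $2r_0^{3/2}$-neighborhood of $\mathcal M$. The centers $a_j$ are $(\ell+2r)$-dense in $\mathcal M$, so $W\subset U$. If $F(z)<r_0^3$, then $|\phi_j(z)|<\sqrt2\,r_0^{3/2}$ for some $j$ with $\theta_j(z)>0$. Since $\operatorname{dist}(z,\mathcal M)\le|\phi_j(z)|+\varepsilon$, we get $\mathcal M_{\rm put}\subset W$.

By packing, $O(1)$ of the $\theta_j$ are nonzero near any point, and $\|D^k\theta_j\|=O(\ell^{-k})$. Taylor's formula with step $r$ gives $\|Dg_j-Df_j\|=O(r)$ on $B(3.5\ell)$.

*Derivatives of $F$.* Let $z=p+\nu\in W$ with $p=\pi(z)$. Put $Q=Q_p$ and $t=|\nu|+r^2=O(r^{3/2})$. Consider $j$ with $|z-a_j|\le3.1\ell$, and let $J_j$ be the derivative at $p$ of the map $a_j+x+y\mapsto y-f_j(x)$. Its kernel is $T_p\mathcal M$, and $J_jJ_j^\top=I+O(\ell^2)$. Hence $J_j^\top J_j=Q+O(\ell^2)$. Also
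$$|\phi_j(p)|\le\varepsilon,\qquad D\phi_j=J_j+O(r)\ \text{ on }B(p,r).\tag{6}$$

It follows that $\sigma^{-1}|\phi_j(p+\sigma u)|=|Qu|+O(\ell)$ for $|u|\le1$. The maps $\sigma^{-1}\phi_j(p+\sigma u)$ and $\theta_j(p+\sigma u)$ have bounded derivatives in $u$. Thus $F$ is an asdf with $\varrho=C\ell$.

For $F_j=|\phi_j|^2/2$, (6) gives the following at $z$:
$$F_j=O(t^2),\qquad\nabla F_j=\nu+J_j^\top\phi_j(p)+O(rt),\qquad D^2F_j=Q+O(r),$$
together with $D^3F_j=O(1)$ and $D^4F_j=O(1/\sigma)$. Apply the Leibniz rule to $F=\sum_j\theta_jF_j$. Since $\sum_jD^k\theta_j=0$ for $k\ge1$, we may replace $D^2F_j$ by $D^2F_j-Q$ wherever it multiplies a derivative of $\theta_j$. Using $rt+t^2/\ell=o(r^2)$, we obtain
$$|\nabla F-\nu|\le\varepsilon+o(r^2),\qquad D^2F=Q+O(r^{1/2}),\qquad D^3F=\sum_j\theta_jD^3F_j+O\Big(\frac r\ell+\frac t{\ell^2}\Big).\tag{7}$$
When $t=O(r^2)$, the last error is $o(1)$, and the same calculation gives $D^4F=O(1/\sigma)$.

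*Location of the ridge.* By (7),
$$\Pi:=\Pi_{\rm hi}=\frac1{2\pi i}\oint_{|\zeta-1|=1/2}(\zeta-D^2F)^{-1}d\zeta.$$
So $\Pi$ is smooth, and
$$\Pi=Q+O(r^{1/2}),\qquad\|D\Pi\|\le C\|D^3F\|,\qquad\|D^2\Pi\|\le C(\|D^4F\|+\|D^3F\|^2).$$
Put $\Gamma=\Pi\nabla F$. On $W$ we then have
$$D\Gamma=Q+O(r^{1/2}),\qquad|\Gamma-\nu|\le\varepsilon+o(r^2)+Cr^{1/2}|\nu|.$$
Because $\|\Pi-Q\|<1$, the equations $\Gamma=0$ and $Q\Gamma=0$ are equivalent. For fixed $p$, the map $\nu\mapsto\nu-Q\Gamma(p+\nu)$ is a contraction of the normal ball of radius $2r_0^{3/2}$ into itself. Its fixed point $\nu(p)$ has norm at most $\varepsilon+o(r^2)$, and $F=O(r^4)<r_0^3$ at $p+\nu(p)$. Hence
$$\mathcal M_{\rm put}=\{z\in W:\Gamma(z)=0\}=\{p+\nu(p):p\in\mathcal M\}.$$
This set is compact and satisfies the Hausdorff bound.

Near $p+\nu(p)$ it is the zero set of the smooth submersion $Q_p\Gamma$. So it is a smooth $d$-manifold, and its tangent space is within $o(1)$ of $T_p\mathcal M$. By the formula for $D\pi$, the bijection $\pi:\mathcal M_{\rm put}\to\mathcal M$ is a diffeomorphism whose inverse is $o(1)$-close to the inclusion in $C^1$.

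*Curvature.* Take a unit-speed geodesic of $\mathcal M_{\rm put}$, with velocity $e$ and acceleration $b$ at $z$. Then $|Qe|=o(1)$ and $|D\Gamma\,b|=(1+o(1))|b|$. Differentiating $\Gamma=0$ twice gives
$$-D\Gamma\,b=(\partial_e^2\Pi)\nabla F+2(\partial_e\Pi)D^2F\,e+\Pi\,\partial_e^2\nabla F.$$
The first term on the right is $O(r^2/\sigma)=o(1)$. The second is $o(1)$, because $D\Pi=O(1)$ and $D^2F\,e=o(1)$. For the third, note that $D\phi_j\,e=o(1)$ and $|\phi_j|\,\|D^3\phi_j\|=o(1)$. So (7) gives
$$\partial_e^2\nabla F=\sum_j\theta_j\,D\phi_j^\top D^2\phi_j[e,e]+o(1),$$
which has norm at most $\Lambda+o(1)$. Thus $|b|\le\Lambda+o(1)$, and Lemma 3 finishes the proof. ∎

We can now state the main result of this section.

**Theorem 10.** *Let $F$ and $\mathcal M_{\rm put}$ be as in Section 3.1. With probability $1-o(1)$, uniformly over the model and over $n$, the function $F$ is an asdf, $\mathcal M_{\rm put}$ is a compact $C^\infty$ manifold diffeomorphic to $\mathcal M$, and*
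$$H(\mathcal M,\mathcal M_{\rm put})\le\frac{1+o(1)}{4\tau}\Big(\frac{V\log N}{\omega_dN}\Big)^{2/d},\qquad\operatorname{reach}(\mathcal M_{\rm put})\ge\frac\tau{40d}.$$
*The Hausdorff bound also holds in expectation. For each fixed $\mathcal M$, with probability tending to one,*
$$H(\mathcal M,\mathcal M_{\rm put})=o(r^2),\qquad\operatorname{reach}(\mathcal M_{\rm put})\ge\operatorname{reach}(\mathcal M)-o(1).$$

*Proof.* The first assertion follows from Lemmas 4, 8 and 9.

The estimator does not use $V$. So the same deterministic argument, with $4V$ in place of $V$, gives loss $O(r^2)$ on $\mathcal E_4$. By Lemma 4, the complement of $\mathcal E$ contributes $O(r^2)\mathbb P(\mathcal E^c)+O(1)\mathbb P(\mathcal E_4^c)=o(r^2)$ to the expected loss.

The estimator does not use $\tau$ either. For fixed $\mathcal M$ we may therefore take $\tau=\operatorname{reach}(\mathcal M)$. The last part of Lemma 8 allows $\varepsilon=o(r^2)$ and $\Lambda=1/\tau+o(1)$ in Lemma 9. ∎

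## 4 Keeping the full reach

Now suppose that $\tau$ is known. We lower the curvature of each local graph before gluing.

### 4.1 Definition of the asdf

Put $\kappa'=(1+1/\lambda)/\tau$, so that $\kappa'-\kappa\ge1/(2\lambda\tau)$. Let $g$ be one of the maps (3).

If $n=d+1$, then $g$ is real valued. Let $\operatorname{co}$ denote the convex envelope on $B(6\ell)$, and set
$$\mathcal L\varphi=\operatorname{co}\Big(\varphi+\frac{\kappa'}2|\cdot|^2\Big)-\frac{\kappa'}2|\cdot|^2,\qquad\tilde g=\mathcal L\big(-\mathcal L(-g)\big).$$
If $n>d+1$, choose $\tilde g$ among the maps on $B(6\ell)$ with $\kappa'$-Lipschitz derivative so as to minimize $\sup|\tilde g-g|$ to within $\sigma^2$. In both cases, carry out Step 3 with $K_\sigma*\tilde g$ in place of $g$.

### 4.2 Bounds for the modified ridge

**Lemma 11.** *Let $n=d+1$, and suppose $|g-f|\le\varepsilon=O(r^2)$ on $B(6\ell)$. Then $|\tilde g-f|\le\varepsilon$ there. For $|x|\le5\ell$ and $|y|\le\ell/2$,*
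$$|\tilde g(x+y)+\tilde g(x-y)-2\tilde g(x)|\le\kappa'|y|^2.$$

*Proof.* The operator $\mathcal L$ is monotone, commutes with adding constants, and fixes $f$ and $-f$. So both $-\mathcal L(-g)$ and $\tilde g$ are within $\varepsilon$ of $f$.

Put $\varphi=-\mathcal L(-g)+\kappa'|\cdot|^2/2$ and $E=\operatorname{co}\varphi$. The function $\varphi-\kappa'|\cdot|^2$ is concave. Also $\varphi$ is continuous, because convex envelopes on a ball preserve continuity. By Carathéodory's theorem, there is a convex combination $x=\sum_ic_iz_i$, with all $c_i>0$, such that $E(x)=\sum_ic_i\varphi(z_i)$.

Let $l$ be an affine function supporting $E$ at $x$. Then $l(z_i)=\varphi(z_i)$. The function $f+\kappa'|\cdot|^2/2-l$ is $(\kappa'-\kappa)$-strongly convex. It is at least $-\varepsilon$ everywhere, and at most $\varepsilon$ at $x$ and at each $z_i$. Evaluating it at $(x+z_i)/2$ gives
$$|z_i-x|^2\le\frac{16\varepsilon}{\kappa'-\kappa}=O(\lambda r^2)=o(\ell^2).$$
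So the points $z_i\pm y$ lie in $B(6\ell)$, and
$$0\le E(x+y)+E(x-y)-2E(x)\le\sum_ic_i\big[\varphi(z_i+y)+\varphi(z_i-y)-2\varphi(z_i)\big]\le2\kappa'|y|^2.$$
Subtracting $\kappa'|y|^2$ proves the claim. ∎

**Theorem 12.** *With probability $1-o(1)$, uniformly over the model and over $n$, the modified $F$ is an asdf, its output is a compact $C^\infty$ manifold diffeomorphic to $\mathcal M$, and*
$$\operatorname{reach}(\mathcal M_{\rm put})\ge\tau-o(1),\qquad H(\mathcal M,\mathcal M_{\rm put})\le\begin{cases}(1+o(1))\,r^2/(4\tau),&n=d+1,\\(1+o(1))\,r^2/(2\tau),&n>d+1.\end{cases}$$

*Proof.* Work on $\mathcal E$, and let $\varepsilon$ be the error bound of Lemma 8. If $n=d+1$, Lemma 11 applies. If $n>d+1$, then $f$ is a competitor in the definition of $\tilde g$, so $|\tilde g-f|\le2\varepsilon+\sigma^2$.

In both cases $\tilde g$ satisfies the second-difference bound of Lemma 11. On $B(4\ell)$, convolution with $K_\sigma$ therefore moves $\tilde g$ by $O(\sigma^2)=o(r^2)$. The result has second derivative at most $\kappa'$ and $k$-th derivative $O(\sigma^{2-k})$. Apply Lemma 9 with $\Lambda=\kappa'$. ∎

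## 5 Lower bounds

In this section $(V,\tau)$ is nondegenerate and sampling is uniform. An estimator $\widehat{\mathcal M}$ may return any nonempty compact set. Limits are taken as $N\to\infty$ with everything else fixed.

### 5.1 Hiding graphs in the gaps

Let $\Phi_1,\dots,\Phi_J:\mathbb R^d\to\mathbb R^{n-d}$ be smooth, compactly supported maps. Call the family *admissible* if:

1. $\sup\|D^2\Phi_i\|<1$ for every $i$;
2. the maps agree outside a bounded open set of volume less than $\omega_d$;
3. each map is obtained from $\Phi_1$ by composing with an isometry of $\mathbb R^d$ and a linear isometry of $\mathbb R^{n-d}$.

Fix $c>0$. Call a compact set $A$ *ambiguous* if there are Euclidean coordinates $\mathbb R^d\times\mathbb R^{n-d}$ with the following property. For each $i$, the set $A$ is within Hausdorff distance $cr^2$ of some manifold that coincides in $B(r)$ with the graph of $\tau^{-1}r^2\Phi_i(\cdot/r)$.

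These graphs have slope $O(r)$. So for $|\xi|\le1/2$, an ambiguous set contains a point $z=(r\xi,0)+O(r^2)$, and the vertical component of every such point satisfies
$$|z^\perp-\tau^{-1}r^2\Phi_i(\xi)|\le cr^2+O(r^3)\qquad\text{for all }i.\tag{8}$$

**Lemma 13.** *For every admissible family and every estimator,*
$$\inf_{\mathcal M\in\mathcal G}\mathbb P\big(H(\mathcal M,\widehat{\mathcal M})\le cr^2\text{ and }\widehat{\mathcal M}\text{ is not ambiguous}\big)\to0.$$

*Proof.* We first construct a manifold with a flat piece. Start with a member of $\mathcal G$ of volume $V$ and reach greater than $\tau$. Shrink it slightly and approximate it in $C^2$ by a smooth manifold. Near one point, write it as the graph of $f$ over its tangent plane.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,-1]$ and one on $[0,\infty)$. For small $\alpha$, multiply $f(x)$ by $\chi_0(\alpha\log(|x|/\alpha))$. This factor vanishes near zero and equals one for $|x|\ge\alpha$. Its $k$-th derivative is $O(\alpha|x|^{-k})$ for $k=1,2$. Since $f=O(|x|^2)$ and $Df=O(|x|)$, the Hessian bound grows by only $O(\alpha)$.

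By (1) and Lemma 3, we obtain a smooth manifold in the open unit ball that has reach greater than $\tau$ and contains a flat disk. Its volume $V_1<V$ can be made as close to $V$ as we wish.

Let $\Omega$ be the set in condition 2, and arrange that $|\Omega|V<\omega_dV_1$. Choose $m\asymp r^{-d}$ points $c_k$ in the inner half of the disk, separated by a large multiple of $r$. For $\iota\in\{1,\dots,J\}^m$, form $\mathcal M_\iota$ by inserting the graph of $\tau^{-1}r^2\Phi_{\iota_k}((\cdot-c_k)/r)$ at each $c_k$. By condition 3, all these manifolds have the same volume, which is $V_1+o(1)$. By condition 1 and Lemma 3, they belong to $\mathcal G$ for large $N$.

Call the piece above $c_k+r\Omega$ the $k$-th *hole*. Outside the holes, the manifolds and their sampling laws coincide. All holes have the same mass $q$, and $q\le(1-\beta)\log N/N$ for some $\beta>0$. The number $Z$ of unsampled holes has mean $m(1-q)^N\to\infty$. Its variance is at most its mean, because $(1-2q)^N\le(1-q)^{2N}$. So $Z\to\infty$ in probability.

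Draw $\iota$ uniformly. Given the sample and the labels of the sampled holes, the remaining $Z$ labels are independent and uniform. Suppose $\widehat{\mathcal M}$ is not ambiguous. Then each hole has a label that occurs there in no $\iota$ with $H(\mathcal M_\iota,\widehat{\mathcal M})\le cr^2$. The probability in the statement, averaged over $\iota$, is therefore at most $\mathbb E(1-1/J)^Z\to0$. ∎

Both applications use the function
$$u_0(y)=\begin{cases}\frac14-\frac12|y|^2,&|y|\le\frac12,\\[2pt]\frac12(1-|y|)_+^2,&|y|\ge\frac12.\end{cases}$$
In any dimension it is $C^{1,1}$. Its Hessian eigenvalues are $0$, $\pm1$, and $-(1-|y|)/|y|$ for $\frac12<|y|<1$. Hence $\|D^2u_0\|\le1$ almost everywhere.

**Theorem 14.** *For every $\gamma\in(0,1)$ and every estimator,*
$$\inf_{\mathcal M\in\mathcal G}\mathbb P\Big(H(\mathcal M,\widehat{\mathcal M})\le\frac{1-\gamma}{4\tau}r^2\Big)\to0.$$
*Consequently,*
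$$\lim_{N\to\infty}\ r^{-2}\inf_{\widehat{\mathcal M}}\sup_{\mathcal M\in\mathcal G}\mathbb E\,H(\mathcal M,\widehat{\mathcal M})=\frac1{4\tau}.$$

*Proof.* Mollify and rescale $u_0$ on $\mathbb R^d$. This gives a smooth $u$, compactly supported in the open unit ball, with $\sup\|D^2u\|<1$ and $u(0)>(1-\gamma)/4$. For a unit vector $e\in\mathbb R^{n-d}$, the pair $\pm ue$ is admissible. Take $c=(1-\gamma)/(4\tau)$. For large $N$, the two inequalities (8) at $\xi=0$ are incompatible, so no set is ambiguous. Lemma 13 gives the first claim, and together with Theorem 10 it gives the second. ∎

### 5.2 An obstruction in codimension two

With two normal directions, the first can use up almost all of the permitted error. The estimator then has very little freedom in the second direction, and we can force it to oscillate there. In this subsection, $C$ denotes absolute constants, and letters used in the proofs are defined afresh.

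**Lemma 15.** *There are absolute constants $B,L,\epsilon_0$ with the following property. Let $d\ge2$, $0<\epsilon\le\epsilon_0$ and $b=B\epsilon^{3/4}$. Then there are compactly supported $C^{1,1}$ functions $u,v$ on $\mathbb R\times\mathbb R^{d-1}$ such that the four maps*
$$\big(\pm u(x,y),\ v(x,y)\big),\qquad\big(\pm u(b-x,y),\ -v(b-x,y)\big)$$
*have Hessian norm at most one and agree outside $\{|x-b/2|<3L,\ |y|<1\}$. With $a=\frac14(1-\frac32\epsilon^2)$, the first two maps equal $(\pm a,\epsilon/2)$ at the origin. The last two equal $(\pm a,-\epsilon/2)$ at both $(b,0)$ and $(-b,0)$.*

*Proof.* We choose large constants $A$ and $L$, then a large $B$, then a small $\epsilon_0$. Put
$$w=\sqrt\epsilon,\quad s=A\epsilon,\quad\mu=sw,\quad k(x)=\chi\Big(\frac{x-b/2}L\Big),\quad q(x)=\sin^2\frac{\pi x}{2b}.$$
Then $q'^2\le Cq/b^2$. Also $k'^2\le C(1-k)/L^2$, because $1-k\ge0$ and $|k''|\le C/L^2$.

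Let $S=\{y:\big||y|-1\big|\le w\}$, and define
$$\psi(y)=\tfrac12(1-|y|^2)\,\chi\Big(\frac{3(|y|-1)}w\Big),\qquad P(y)=\begin{cases}\frac12(1-|y|^2),&|y|\le1,\\\psi(y),&|y|>1.\end{cases}$$
Both functions are smooth. The function $\psi$ is supported in $S$, with $|\psi|\le Cw$, $|\nabla\psi|\le C$ and $\|D^2\psi\|\le C/w$. Next put
$$u_1(y)=(1-\mu)\Big[(1-s)u_0(y)+s(1-w)^2u_0\Big(\frac y{1-w}\Big)\Big].$$
Then $|u_1-u_0|+|\nabla u_1-\nabla u_0|\le C\mu$. The second summand vanishes on $S$. Hence $\|D^2u_1\|\le1-m(y)$, where $m=s$ on $S$ and $m=\mu$ elsewhere. Finally, set
$$u=(1-\tfrac32\epsilon^2)\,k\,[(1-q)u_0+qu_1],\qquad v=\epsilon\,k\,[P-2q\psi].$$

For $|y|\ge1$ we have $u=0$ and $v=\epsilon k(x)\cos(\pi x/b)\psi(y)=-v(b-x,y)$. Both functions vanish for $|x-b/2|\ge3L$. So the four maps agree where claimed. Their stated values follow from $q(0)=q(2b)=0$.

It remains to bound the Hessian. For a unit vector $e=(\xi,\eta)$, we have almost everywhere
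$$|\partial_e^2u|\le\xi^2\big(|u_{xx}|+\tfrac14\big)+|\eta|^2\big(\|D_y^2u\|+4|\nabla_yu_x|^2\big),$$
$$|\partial_e^2v|^2\le5\xi^2\big(|v_{xx}|+2|\nabla_yv_x|\big)^2+\tfrac54|\eta|^2\|D_y^2v\|^2.$$
We show that, in the sum of the right sides, the coefficients of $\xi^2$ and $|\eta|^2$ are at most one. This gives $|\partial_e^2u|+|\partial_e^2v|^2\le1$, and hence $|\partial_e^2u|^2+|\partial_e^2v|^2\le1$.

Since $\mu/b^2=A/B^2$ and $\epsilon w/b^2=1/B^2$, our choice of constants gives
$$|u_{xx}|\le C\Big(\frac1{L^2}+\frac\mu{b^2}\Big)\le\frac14,\qquad|v_{xx}|+2|\nabla_yv_x|\le C\Big(\frac{\epsilon w}{b^2}+\frac\epsilon b\Big)\le\frac14.$$
So the coefficient of $\xi^2$ is at most $13/16$.

For $|y|>1$, the coefficient of $|\eta|^2$ is at most $C\epsilon$. For $|y|<1$, put $\Delta=1-k+kqm$. Then
$$\|D_y^2u\|\le(1-\tfrac32\epsilon^2)(1-\Delta)\le1-\tfrac32\epsilon^2-\tfrac12\Delta,$$
$$4|\nabla_yu_x|^2\le C\frac{1-k}{L^2}+Ckq\frac{\mu^2}{b^2}\le\tfrac14\Delta,$$
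$$\tfrac54\|D_y^2v\|^2\le\tfrac54\Big(\epsilon+Ckq\frac\epsilon w\mathbf 1_S\Big)^2\le\tfrac32\epsilon^2+Ckq\epsilon\mathbf 1_S\le\tfrac32\epsilon^2+\tfrac14\Delta.$$
The second line uses $m\ge\mu$, and the third uses $m=A\epsilon$ on $S$. The three bounds add up to one. ∎

**Theorem 16.** *There are absolute constants $C_0,\gamma_0>0$ with the following property. Let $d\ge2$, $n\ge d+2$ and $(\log d)/d\le\gamma\le\gamma_0$. Then every estimator satisfies*
$$\inf_{\mathcal M\in\mathcal G}\mathbb P\Big(H(\mathcal M,\widehat{\mathcal M})\le\frac{1+\gamma}{4\tau}r^2\ \text{ and }\ \operatorname{reach}(\widehat{\mathcal M})\ge C_0\gamma^{1/4}\tau\Big)\to0.$$

*Proof.* Apply Lemma 15 with $\epsilon^2=C_1\gamma$, where $C_1$ is chosen below. We take $\gamma_0$ small enough that $\epsilon\le\epsilon_0$ and $b\le1/2$.

The cylinder in that lemma has volume $6L\omega_{d-1}\le6L\sqrt d\,\omega_d$. Put $\vartheta=(7L\sqrt d)^{-1/d}$, so that $1\le\vartheta^{-2}\le1+C\gamma$. Convolve the four maps with a narrow radial kernel and multiply them by a number slightly less than one. We do this so that their values change by at most $\gamma$ and they agree outside a set of volume less than $7L\sqrt d\,\omega_d$. Replacing each map $\Phi$ by $\vartheta^2\Phi(\cdot/\vartheta)$ then gives an admissible family.

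Take $c=(1+\gamma)/(4\tau)$ and $\tau'=C_0\gamma^{1/4}\tau$. By Lemma 13, it suffices to show that for large $N$ no ambiguous set $A$ has reach at least $\tau'$.

Suppose one does. Choose $p_\pm\in A$ within $O(r^2)$ of the points $\pm\vartheta br$ on the first horizontal axis. Let $\bar p$ be their midpoint, and let $z$ be the point of $A$ nearest to $\bar p$. Apply the second part of Theorem 1 to $p_+$ and $p_-$ and average. Since $|\bar p-z|\le|p_+-p_-|/2$, this gives
$$|\bar p-z|\le\frac{|p_+-p_-|^2/4+|\bar p-z|^2}{2\tau'}\le\frac{|p_+-p_-|^2}{4\tau'}=(1+o(1))\frac{\vartheta^2b^2r^2}{\tau'}.\tag{9}$$
In particular, $z=O(r^2)$.

Measure vertical components in units of $\vartheta^2r^2/\tau$. By (8), the vertical component of $z$ is within $\frac14(1+C\gamma)$ of both $(a,\epsilon/2)$ and $(-a,\epsilon/2)$. This $C$ does not depend on $C_1$, so we may choose $C_1$ with $(1+C\gamma)^2\le1+\epsilon^2/2$. Averaging the two squared distances shows that the second vertical coordinate $z_2$ satisfies
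$$(z_2-\epsilon/2)^2\le\tfrac1{16}(1+\epsilon^2/2)-a^2\le\tfrac7{32}\epsilon^2<(0.47\epsilon)^2.$$
Thus $z_2\ge0.03\epsilon$. The same argument with the last two maps shows that the second vertical coordinates of $p_+$ and $p_-$ are at most $-0.03\epsilon$. Hence
$$|\bar p-z|\ge0.06\,\epsilon\,\vartheta^2r^2/\tau.$$
Comparing with (9) gives $\tau'\le17B^2\sqrt\epsilon\,\tau=17B^2C_1^{1/4}\gamma^{1/4}\tau$. This is a contradiction once $C_0>17B^2C_1^{1/4}$. ∎

## 6 Discussion

In the noiseless model of Mohammed and Narayanan, the minimax Hausdorff risk is asymptotic to $r^2/(4\tau)$, and the ridge of an explicit asdf attains it. The constant matters for sample size: losing a factor $c$ in the error asymptotically multiplies the number of samples needed by $c^{d/2}$.

What this accuracy costs in reach depends on the codimension. For hypersurfaces it costs nothing asymptotically. In codimension at least two and for large $d$, the best reach that can be guaranteed together with the optimal constant lies between $\tau/(40d)$ and $C_0\tau((\log d)/d)^{1/4}$. A polynomial loss in $d$ is thus both necessary and sufficient, but we have not found the exponent. If reach $\tau-o(1)$ is required instead, Theorems 12 and 16 place the best constant between $(1+\gamma_0)/4$ and $1/2$ for large $d$. Whether any loss is needed for curves and surfaces in high codimension remains open.

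Our results are asymptotic. The $o(1)$ terms decay slowly, and the scales in Section 3.1 were chosen to keep the proofs short. They would need tuning at practical sample sizes.
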